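# Nearly Tight Regret Bounds for Online Pricing with Few Price Raises under a Common Unknown Time Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

When valuations decay over time, the best price only falls, so it is natural to use mechanisms that seldom or never raise it. We determine the cost of this restriction in the posted price model of Mao et al. [2018]. Original valuations are i.i.d. from an unknown smooth distribution with a nondegenerate revenue peak. The unknown discounting function is nonincreasing, common to all buyers and fixed in advance. For randomized mechanisms with real-valued prices and at most $m$ raises in $T$ slots, the minimax regret is, up to logarithmic factors,

$$\sqrt T+\min\left\{\frac{T^{3/5}}{(m+1)^{1/5}},\ \frac{T^{2/3}}{(m+1)^{1/2}}\right\}.$$

Thus the optimal regret without raises is about $T^{3/5}$. About $T^{1/3}$ raises are necessary and sufficient for regret about $\sqrt T$, which needs no raise when there is no discounting. The exponent $3/5$ persists when only one parameter of the distribution is unknown.

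## 1 Introduction

Posted prices are used to sell ad impressions, data and other goods whose value fades. Mao et al. [2018] modeled such markets by multiplying i.i.d. valuations by unknown decreasing functions. Their first mechanism, DescendUponRejection, never raises its price. It is competitive when all original valuations are equal, but they observe that it fails for random valuations, because a low draw looks like a discount. Their second mechanism, Biased-UCB, may move in both directions but leans downward. Its proven competitive ratio is below $0.18$.

In this paper, we ask how far the descending approach can be taken. With a common discounting function, the *ex ante* optimal price never rises. Sellers also have reputational reasons to avoid raises [Luca and Reshef, 2021]. In a stationary market with a smooth, strongly concave revenue curve, avoiding them costs only logarithmic factors [Salem et al., 2021]. We show that unknown discounting makes the cost polynomial.

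The problem has three challenges. The first is confounding. A seller learns the slope of demand by comparing sales before and after a markdown. Short comparisons are noisy, and long ones are contaminated by the discount. A seller who cannot raise the price cannot repeat the comparison at will.

The second challenge is that the discount also helps the seller. It makes a fixed price expensive again, which permits another markdown. A hard instance must decay fast enough to spoil experiments and slowly enough to supply few new ones.

The third challenge is that the discounting function is fixed in advance, while the seller can randomize when to experiment. A lower bound must hide markdowns whose times it does not know. A matching mechanism must handle decay that is arbitrarily uneven.

Our contributions concern the smooth class of Section 2, with a common discounting function fixed in advance.

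- First, we prove the lower bound stated in the abstract, with no logarithmic loss. For descending mechanisms we also prove a bound of $\Omega((T/\ln T)^{3/5})$ on a one-parameter family.
- Second, we design a mechanism, Probe-and-Descend, that matches the lower bound for every $m$, up to logarithmic factors.
- Finally, these bounds identify the best competitive ratio on this class. It is $1-\tilde\Theta(T^{-2/5})$ for descending mechanisms and $1-\tilde\Theta(T^{-1/2})$ for unrestricted ones.

The lower bounds carry over to the larger model with buyer-specific discounts. The upper bound is proved only for a common discount and real-valued prices.

## 2 Preliminaries

In slot $t\in\{1,\dots,T\}$, a buyer arrives with valuation $\max\{v_t\,d(t),1\}$. The $v_t$ are i.i.d. from a distribution $F$ on $[1,\bar v]$, and $d(t)\in(0,1]$ is nonincreasing. The seller offers $p_t\in[1,\bar v]$ and observes only whether the valuation is at least $p_t$. Both $F$ and $d$ are unknown and fixed before the seller randomizes.

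A mechanism is *$m$-raise* if $p_{t+1}>p_t$ for at most $m$ values of $t$ on every run. It is *descending* if $m=0$. We write $M=m+1$.

We work on a logarithmic scale:

$$x_t=\ln p_t,\quad s_t=-\ln d(t),\quad z_t=x_t+s_t,\quad Q(z)=\Pr[\ln v_t\ge z],\quad \rho(z)=e^zQ(z).$$

A price above $1$ sells with probability $Q(z_t)$ and earns $d(t)\rho(z_t)$ in expectation. The *ex ante* optimal revenue is $\mathrm{OPT}=\sum_t\max\{1,d(t)\max\rho\}$. The *regret* is OPT minus the expected revenue.

The class $\mathcal F_K$ consists of the distributions for which there are $z^*<\bar z$ such that:

1. $z^*$ maximizes $\rho$, $Q(z^*)\ge3/K$, and $Q(\bar z)=1/K$.
2. On $[z^*,\bar z]$, the density $f=-Q'$ exists, is $K$-Lipschitz, and takes values in $[1/K,K]$.
3. The function $g=f-Q$ satisfies $g(z^*)=0$ and $g(z)\ge(z-z^*)/K$ on $[z^*,\bar z]$.

Uniform and truncated Gaussian distributions with an interior monopoly price belong to $\mathcal F_K$ for large $K$. On $[z^*,\bar z]$ we have $\rho'=-e^zg$ and $g(z)\le2K(z-z^*)$. Since $\bar z-z^*\ge 2/K^2$, it follows that

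$$\rho(z^*)-\rho(z)=O\big((z-z^*)^2\big)\qquad\text{for all }z\ge z^*.\tag{1}$$

Throughout, $K\ge20$ and $\bar v\ge100$ are fixed, $T$ is sufficiently large, and the seller knows $T,m,K,\bar v$. Constants may depend on $K$ and $\bar v$, and a tilde hides powers of $\ln T$. Define

$$\mathcal R=\sqrt T+\min\{T^{3/5}M^{-1/5},\ T^{2/3}M^{-1/2}\}.$$

Theorems 3.4 and 4.4 show that the minimax regret of $m$-raise mechanisms, over all $F\in\mathcal F_K$ and all $d$, is $\tilde\Theta(\mathcal R)$.

| Raise budget | Minimax regret, up to logarithms |
|---|---|
| $1\le M\le T^{2/9}$ | $T^{3/5}M^{-1/5}$ |
| $T^{2/9}\le M\le T^{1/3}$ | $T^{2/3}M^{-1/2}$ |
| $M\ge T^{1/3}$ | $\sqrt T$ |

Since $T\le\mathrm{OPT}\le\bar vT$, the best competitive ratio is $1-\tilde\Theta(\mathcal R/T)$.

## 3 Limits of Online Pricing Mechanisms

In this section, we construct two markets with different optimal prices. We then use a random discounting function to keep the seller from telling them apart.

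### 3.1 Two Markets

We use the following standard fact about Hellinger affinity. The *defect* of two densities $p,p'$ is $1-\int\sqrt{pp'}$.

**Lemma 3.1.** *Let $P_0,P_1$ be laws of a finite sequence, and let $H_i$ be the defect of their conditional laws at step $i$. Suppose that $\sum_iH_i\le1/50$ along every sequence possible under $P_1$. Then $P_0(E^c)+P_1(E)\ge4/5$ for every event $E$.*

*Proof.* Draw a sequence using the conditional densities $\sqrt{p_ip_i'}/(1-H_i)$. Then $\int\sqrt{dP_0\,dP_1}=\mathbb E\prod_i(1-H_i)\ge49/50$. The total variation distance is therefore at most $\sqrt{2/50}=1/5$. □

Let $G(y)=(1-\sin y)/2$ on $[-\pi/2,\pi/2]$, extended by $1$ on the left and $0$ on the right. On this interval $G(y)=\cos^2(\pi/4+y/2)$. Hence Bernoulli laws with means $G(y)$ and $G(y')$ have defect at most $(y-y')^2/8$.

Given a small $\delta>0$ and a function $\psi$, define markets 0 and 1 by

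$$Q_0(3+y)=G(y),\qquad Q_1(3+y)=G(y+\psi(y)).$$

Until Section 3.4, we take

$$\psi(y)=\tfrac12\int_{-\infty}^y\max\{\delta-|u|,0\}\,du.$$

This function is nondecreasing, is $(\delta/2)$-Lipschitz, and takes values in $[0,\delta^2/2]$.

Original valuations in both markets lie in $[4,100]$. We will always have $s_T\le1$, so the floor at $1$ is inactive. Write $y_t=z_t-3$. The *loss* of a run is $\sum_td(t)(\max\rho-\rho(z_t))$, and its expectation is the regret.

**Lemma 3.2.** *For small $\delta$, both markets belong to $\mathcal F_K$. Their optimal values of $y$ are $y^{(0)}=0$ and $y^{(1)}=-\delta/3+O(\delta^2)$. Slot $t$ loses $\Omega(\min\{(y_t-y^{(i)})^2,1\})$ in market $i$.*

*Proof.* As functions of $y$ on the supports,

$$g_0=\tfrac12(\cos y+\sin y-1),\qquad g_1=g_0(y+\psi)+\tfrac12\psi'\cos(y+\psi).$$

The function $g_0$ is negative on $(-\pi/2,0)$, and positive and concave on $(0,\pi/2)$. Where $G=1/K$, the density is $\sqrt{K-1}/K$ and $g_0>3/K$. Thus $g_0(y)\ge1.9y/K$ between $0$ and that point.

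For $|y|\le\delta$, we have $g_1=(y+\psi')/2+O(\delta^2)$ and, almost everywhere, $g_1'=(1+\psi'')/2+O(\delta)\ge1/5$. Outside this interval, $g_1$ equals $g_0(y)$ or $g_0(y+\delta^2/2)$. These facts give the stated root and conditions 1–3.

Finally, each $\rho_i$ is unimodal, and $g_i'\ge1/5$ almost everywhere on a fixed neighborhood of its root. This gives the loss bound. □

### 3.2 A Simple Case: No Discounting

Let $d\equiv1$ and $\delta^2=T^{-1/2}/2$, and fix the seller's random seed. Each response has defect at most $\delta^4/32$, so Lemma 3.1 applies.

Let $E$ be the event that $y_t\ge-\delta/6$ in at least half of the slots. By Lemma 3.2, the loss is $\Omega(\delta^2T)$ on $E^c$ in market 0 and on $E$ in market 1. Averaging over the seed, every mechanism has regret $\Omega(\sqrt T)$ in one of the markets. This is the familiar bound of Kleinberg and Leighton [2003].

### 3.3 General Case: Unknown Discounting

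Divide the horizon into blocks of lengths $n_1,n_2,\dots$, and choose widths $a_j>0$ with $\sum_ja_j\le1$. Independently draw $\xi_j\in[0,a_j]$ with density

$$\chi_j(\xi)=(2/a_j)\sin^2(\pi\xi/a_j).$$

In block $j$, set $s_t=\xi_1+\dots+\xi_j$. Both markets use this law for the discount, and it does not depend on the seller.

The idea is to compare market 0 with a relabeled version of market 1, in which the demand perturbation is counted as part of the discount.

Fix the seller's seed. In market 1, put $\phi_0=0$ and $\phi_t=\psi(y_t)$. Let $c_j$ be the value of $\phi$ just before block $j$, and let

$$o_j=\max_{t\text{ in block }j}|\phi_t-c_j|.$$

Define $U_j$ to be the value of $s_t$ in block $j$ in market 0, and that value plus $c_j$ in market 1. The *transcript* lists $U_1$, the responses in block 1, $U_2$, the responses in block 2, and so on. The quantity $\tilde y_t=x_t+U_j-3$ is the same function of the transcript in both markets.

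**Lemma 3.3.** *Along every transcript of market 1, the defects sum to at most*

$$\sum_jo_j^2\left(\frac{n_j}{8}+\frac5{a_{j+1}^2}\right),$$

*where the second term is omitted for the last block.*

*Proof.* The responses determine the prices. In market 1, each prefix of the transcript therefore determines the past values of $s_t$, $\phi_t$ and $c_j$, by recursion.

Given the prefix, the response in slot $t$ has mean $G(\tilde y_t)$ in market 0 and $G(\tilde y_t+\phi_t-c_j)$ in market 1. Its defect is at most $o_j^2/8$.

The variable $U_1$ has the same law in both markets. The increment $U_{j+1}-U_j$ has density $\chi_{j+1}$ in market 0. In market 1 it has this density shifted by $c_{j+1}-c_j$, which is at most $o_j$ in absolute value. The function $\sqrt{\chi_{j+1}}$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/a_{j+1}^2$. The defect is half the squared $L^2$ distance between the two square roots, so it is at most $\pi^2o_j^2/(2a_{j+1}^2)$. □

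**Theorem 3.4.** *Every $m$-raise mechanism has regret $\Omega(\mathcal R)$ for some $F\in\mathcal F_K$ and some nonincreasing $d$ with $d(T)\ge1/e$.*

*Proof.* Section 3.2 gives the term $\sqrt T$. For the other term, take a small constant $\kappa>0$ and set

$$\delta^2=\kappa\min\{T^{-2/5}M^{-1/5},\ T^{-1/3}M^{-1/2}\},\qquad D=\min\{1,M\delta\},\qquad n=\lceil(T/D)^{2/3}\rceil.$$

Since $D\ge\sqrt\kappa\,T^{-1/5}$, we have $n\le T$. Use $\lceil T/n\rceil$ blocks of length $n$, shortening the last if necessary. Give each block width $a=D/\lceil T/n\rceil$. Then $a^{-2}\le4n$.

We bound the movement of $\phi$. At the first slot and at each raise, it increases by at most $\delta^2/2$. In any other slot, it increases by at most $(\delta/2)(s_t-s_{t-1})$. Its total increase is thus at most $(M\delta^2+D\delta)/2\le M\delta^2$.

Because $\phi_T\ge\phi_0$, its total variation is at most $2M\delta^2$. Also $o_j\le\delta^2/2$, so

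$$\sum_jo_j^2\le M\delta^4.$$

By Lemma 3.3, the defects sum to $O(M\delta^4(T/D)^{2/3})$. This is $O(\kappa^2)$ if $D=1$ and $O(\kappa^{5/3})$ if $D=M\delta$. For small $\kappa$, Lemma 3.1 applies.

Let $E$ be the event that $\tilde y_t\ge-\delta/6$ in at least half of the slots. In both markets $|\tilde y_t-y_t|\le\delta^2/2$. The loss is therefore $\Omega(\delta^2T)$ on $E^c$ in market 0 and on $E$ in market 1. After averaging over the seed, some market and some fixed realization of the $\xi_j$ give regret $\Omega(\delta^2T)$. □

Mao et al. restrict both the seller and the benchmark to a price grid of ratio $1+\beta$. On our instances the grid costs the benchmark $O(\beta^2)$ per slot. The bound therefore holds in their formulation whenever $\beta^2$ is at most a small constant times $\mathcal R/T$.

### 3.4 One Unknown Parameter

The exponent $3/5$ does not depend on a localized perturbation. Consider the family $Q(3+y)=G(\theta y)$ with $\theta\in[1,\theta_0]$. Fix $\theta_0>1$ close enough to $1$ that the family lies in $\mathcal F_K$.

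**Theorem 3.5.** *Every descending mechanism has regret $\Omega((T/\ln T)^{3/5})$ for some member of this family and some nonincreasing $d$.*

*Proof.* Let $R=\lceil(T/\ln T)^{3/5}\rceil$, $\delta^2=\kappa R/T$ and $\psi(y)=\delta y$. Now

$$2g_1=(1+\delta)\cos((1+\delta)y)+\sin((1+\delta)y)-1.$$

Hence $y^{(1)}=-\delta+O(\delta^2)$, and the loss bound of Lemma 3.2 holds as before.

Give a block starting at slot $t$ the length $n=\lceil\max\{t,R\}R^{-1/3}\rceil$ and the width $\kappa'/\sqrt n$. Group 0 consists of the blocks starting before $R$, and group $k\ge1$ of those starting in $[2^{k-1}R,2^kR)$.

Group $k$ has $O(R^{1/3})$ blocks, each of nominal length $\Theta(2^kR^{2/3})$. Its total width is $O(\kappa'2^{-k/2})$. For a small constant $\kappa'$, we get $s_T\le1$ and

$$s_T-s_t\le r_t:=\sqrt{R/\max\{t,R\}}.$$

Put $C=3+\ln\bar v$. End the transcript at slot $\lfloor T/2\rfloor$, but *stop* it earlier, before the response, if $|\tilde y_t|>Cr_t$.

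In market 0, a stop requires $t>R$. Since prices never rise, $y_t>Cr_t$ forces $y_\tau\ge r_t$ throughout $[t/2,t]$. Likewise, $y_t<-Cr_t$ forces $y_\tau\le-r_t$ throughout $[t,2t]$. Either case gives loss $\Omega(tr_t^2)=\Omega(R)$.

In market 1 before a stop, $|y_t|\le Cr_t+\delta|y_{t'}|$, where $t'$ ends the preceding block. The last term is absent in the first block. Since $r_{t'}\le2r_t$, induction gives $|y_t|\le2Cr_t$.

Only the discount can increase $y$, so its total variation over group $k$ is $O(2^{-k/2})$. Thus $\sum o_j=O(\delta2^{-k/2})$ over that group, which contributes $O(\delta^2R^{2/3})$ in Lemma 3.3. The total over all groups is $O(\delta^2R^{2/3}\ln T)=O(\kappa)$, so Lemma 3.1 applies for small $\kappa$.

Let $E$ be the event that no stop occurs and $\tilde y_t\ge-\delta/2$ in at least half of the transcript's slots. In market 0, the loss on $E^c$ is $\Omega(R)$. In market 1 on $E$, we have $|\tilde y_t-y_t|\le\delta/4$ outside the first $O(R)$ slots. Then $y_t\ge-3\delta/4$ in $\Omega(T)$ slots, and the loss is again $\Omega(R)$. Averaging finishes the proof. □

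## 4 Online Pricing Mechanism Design

In this section, we present a mechanism that attains $\tilde O(\mathcal R)$.

We may assume $M\le T^{1/3}$, since further raises do not change the order of $\mathcal R$. We may also cap $s_t$ at $\ln\bar v$, which changes no valuation. Until the proof of Theorem 4.4 we ignore the floor: any real $x_t$ is allowed, and it sells with probability $Q(z_t)$.

### 4.1 Probe-and-Descend

The optimal sale probability $Q(z^*)$ does not change with time. The mechanism maintains a target $q$ below it and marks down when sales fall short of $q$. It also makes small markdowns at random times, called *probes*, to estimate $g$. These estimates move $q$ toward $Q(z^*)$.

Let $L=\lceil\ln T\rceil$, and let $\gamma>0$ be a small constant. A *phase* has a fixed target $q$ and step $w$, and uses

$$h=\frac w{L^6},\quad N=\frac1{(hw)^2},\quad u=\min\{w,1/M\},\quad n_0=\lceil L/w^2\rceil,\quad J_n=\lceil u\sqrt n\rceil.$$

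Let $\bar n$ be the first of $n_0,2n_0,4n_0,\dots$ that is at least $N/M$.

The procedure $\mathrm{Hold}(x,\ell,\lambda)$ offers $e^x$ for $\ell$ slots and returns the sale frequency. After each slot it checks every $k$ up to the number of slots used in this call. It sounds an *alarm* if the sale frequency over the latest $k$ slots is below

$$q-\lambda w-2\sqrt{L/k}.$$

**Algorithm 1: Probe-and-Descend**

```
b ← ln v̄;  q ← 2/K;  w ← γ;  S ← 0;  W ← 0
loop                                        // one cycle
  x ← b
  for n = n₀, 2n₀, 4n₀, …, n̄                // one stage
    repeat L⁴ times                         // one round
      draw i uniformly from {1, …, Jₙ}
      Hold(x, 3n(i−1), K)
      Y₁ ← Hold(x, n, K)                    // the probe begins
      draw σ uniformly from {0, 1}
      Y₂ ← Hold(x−σh, n, K+11)
      Y₃ ← Hold(x−h, n, K);  x ← x−h
      if Y₁ − Y₃ + qh ≤ 6√(L/n)             // record the probe
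        S ← S + 2n(2σ−1)(Y₂ − Y₁ − σqh);  W ← W + n
        if W ≥ L²N                          // the phase ends
          ĝ ← S/(hW);  b ← b−w;  q ← q+Kw
          w ← γĝ;  S ← 0;  W ← 0;  start a new cycle
      Hold(x, 3n(Jₙ−i), K)

on any alarm:  b ← b−w;  start a new cycle
```

A round consists of $J_n$ *frames* of $3n$ slots, and one random frame contains the probe. We call $n$ the *weight* of that probe.

At most $2L$ stages of a cycle can start within the horizon. Its probes thus lower $x$ by at most $2L^5h\le w$, and all its log-prices lie in $[b-w,b]$. Consequently, a raise occurs only when a cycle completes all its stages and returns to $b$.

The mechanism freezes its price if $\hat g\le0$ or if it is about to make an $(m+1)$-th raise. It is therefore $m$-raise on every run.

### 4.2 Theoretical Analysis of Probe-and-Descend

We establish three properties: *safe tracking*, *accurate probing* and *steady progress*.

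For the analysis, each call to Hold draws fresh valuations for all its planned slots within the horizon, and discards any it does not use. If the second call of a probe is interrupted, we still simulate the third on fresh valuations. This leaves the law of the real run unchanged. Probes that do not fit within the horizon are never recorded, and we ignore them.

Let $\mathcal E$ be the event that, in every real or simulated call, every interval of $k$ slots has sale frequency within $2\sqrt{L/k}$ of its mean. Hoeffding's inequality gives $\Pr[\mathcal E^c]=O(T^3e^{-8L})=O(1/T)$.

Call a phase *proper* if $q\ge2/K$, there is $\zeta\in(z^*,\bar z)$ with $Q(\zeta)=q$, and at the phase's first slot $t$,

$$b+s_t\ge\zeta,\qquad\frac\gamma{2K}\le\frac w\Delta\le K^2\gamma,\qquad\text{where }\Delta=\zeta-z^*.\tag{2}$$

The first phase is proper, because its $\Delta$ lies in $[K^{-2},K]$.

Below, $C$ denotes constants that depend on $K$ and $\bar v$ but not on $\gamma$. We choose $\gamma$ small enough that $Cw\le\min\{\Delta/(2K),K^{-2}\}$ for each of the finitely many such constants. In particular, $[\zeta-Cw,\zeta+Cw]\subset[z^*,\bar z]$. The notation $O(\cdot)$ may depend on $\gamma$.

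#### Safe Tracking

The first property says that the price stays on the high side of the optimum and close to its target.

**Theorem 4.1.** *On $\mathcal E$, the following hold in a proper phase.*

*(a) Every slot satisfies $b+s_t\ge\zeta$, and hence $z_t\ge\zeta-w\ge z^*$.*

*(b) If a call at log-price $x$ runs through slots $t,\dots,t+k-1$ without an alarm, then $x+s_t\le\zeta+C(w+\sqrt{L/k})$.*

*(c) The phase has $O(1/w)$ alarms, and a call lasting $\ell$ slots loses $O(w^2\ell+L^2)$.*

*Proof.* Within a call, the sale probability is nonincreasing. An alarm at slot $t$ therefore implies $Q(x+s_t)<q-Kw\le Q(\zeta+w)$. Thus $b+s_t>\zeta+w$, and lowering $b$ by $w$ preserves (a).

In (b), the absence of an alarm gives

$$Q(x+s_t)\ge q-(K+11)w-4\sqrt{L/k}.$$

If the right side exceeds $1/K$, then $x+s_t<\bar z$, and the claim follows from $f\ge1/K$. Otherwise $w+\sqrt{L/k}\ge1/C$, and it follows from $x+s_t\le2\ln\bar v$ and $\zeta\ge0$.

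By (a), $b$ stays in $[-\ln\bar v,\ln\bar v]$, which bounds the number of alarms. By (1), (2) and (b), a slot followed by $k\ge1$ more slots of its call loses $O(w^2+L/k)$. Summing over $k$ proves (c). □

#### Accurate Probing

The second property says that the discount does not bias the estimate of $g$. The coin $\sigma$ cancels the discount's effect, provided that the decision to record a probe does not depend on $\sigma$. The looser alarm threshold in the second call ensures this.

**Theorem 4.2.** *With probability $1-O(1/T)$, every phase is proper, and every completed phase has $|\hat g-g(\zeta)|\le Cw$. There are $O(L)$ phases, and each has $w=\Omega(T^{-1/4})$.*

*Proof.* Work on $\mathcal E$ in a proper phase. Consider a probe at log-price $x$ whose first call ends without an alarm. Let $I_1,I_2,I_3$ be its three windows, and put

$$\alpha=\sqrt{L/n}\le w,\qquad\Pi_t=Q(x+s_t),\qquad\Pi'_t=Q(x-h+s_t).$$

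Suppose that its third call, real or simulated, has no alarm. By Theorem 4.1, for $t\in I_1\cup I_2$ both arguments of $Q$ are within $Cw$ of $\zeta$. Since $f(\zeta)=q+g(\zeta)$,

$$|\Pi'_t-\Pi_t-qh-hg(\zeta)|\le Chw,\qquad|\Pi'_t-\Pi_t-qh|\le\alpha.\tag{3}$$

The second bound uses $g(\zeta)=O(w)$ and $n\le2N$, which gives $\alpha\ge hw\sqrt{L/2}$.

Suppose also that $Y_1-Y_3+qh\le6\alpha$. Monotonicity and (3) give, for $t\in I_2$,

$$Y_1+2\alpha\ \ge\ \Pi_t\ \ge\ Y_3-qh-3\alpha\ \ge\ Y_1-9\alpha.\tag{4}$$

The first call had no alarm, so $Y_1\ge q-Kw-2\alpha$. Hence $\Pi'_t\ge\Pi_t\ge q-(K+11)w$ on $I_2$. The second call then has no alarm, whichever value $\sigma$ takes.

Let $\varepsilon$ and $\mu$ be the averages over $I_2$ of $\Pi_t-Y_1$ and $\Pi'_t-\Pi_t-qh$. Call a probe *admissible* if

- its first and third calls have no alarm,
- $Y_1-Y_3+qh\le6\alpha$, and
- $|\varepsilon|\le9\alpha$ and $|\mu|\le\alpha$.

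Admissibility depends on neither $\sigma$ nor the valuations of the second call. By (3) and (4), on $\mathcal E$ the recorded probes of a proper phase are exactly its admissible probes.

Now drop the restriction to $\mathcal E$, and condition on the past and on the data of the first and third calls. Put $Z=2(2\sigma-1)(Y_2-Y_1-\sigma qh)$, and let $\nu$ be $Y_2$ minus its mean given $\sigma$. Then

$$Z-\mu=(2\sigma-1)(2\varepsilon+\mu+2\nu).$$

For an admissible probe, Hoeffding's lemma gives $\mathbb E\,e^{\vartheta n(Z-\mu)}\le e^{181\vartheta^2Ln}$ for all real $\vartheta$.

Sum $n(Z-\mu)$ over the admissible probes of the phase, stopping if their total weight reaches $L^2N$. The total weight is at most $2L^2N$. By the exponential supermartingale inequality, the sum has absolute value at most $70L^2\sqrt N$, except with probability $2T^{-3}$. Take a union bound over the at most $T$ phases and intersect with $\mathcal E$. With (3), every completed proper phase has

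$$|\hat g-g(\zeta)|\le Cw+\frac{70}{h\sqrt N}=(C+70)w.$$

It follows that $\Delta/(2K)\le\hat g\le3K\Delta$. The new target $q+Kw$ corresponds to a point $\zeta'\in[\zeta-K^2w,\zeta-w]$. Thus lowering $b$ by $w$ preserves $b+s_t\ge\zeta'$, and

$$\Delta/2\le\Delta'\le\big(1-\gamma/(2K)\big)\Delta.$$

The new step $w'=\gamma\hat g$ satisfies $\gamma/(2K)\le w'/\Delta'\le6K\gamma$, so the next phase is proper.

Finally, a completed phase lasts at least $N\ge w^{-4}$ slots, so it has $w\ge T^{-1/4}$. Since $w=\Theta(\Delta)$, the bounds on $\Delta'$ give the remaining claims. □

#### Steady Progress

The third property says that the discount cannot spoil enough probes to stall a phase or exhaust the raises.

**Theorem 4.3.** *With probability $1-O(1/T)$, the mechanism never freezes, and every phase with step $w$ lasts*

$$\tilde O\big(w^{-4}+Mw^{-2}+uw^{-6}M^{-1/2}\big)\text{ slots.}$$

*Proof.* Work on the event of Theorem 4.2, including $\mathcal E$. Extend $s$ as a constant beyond the horizon. Call a round *calm* if $s$ increases by at most $u$ over its planned slots.

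In at least half of the frames of a calm round, $s$ increases by at most $2u/J_n\le2/\sqrt n$. Call a round *unlucky* if it is calm and its chosen frame has a larger increase. Because $s$ is fixed in advance, each round is unlucky with conditional probability at most $1/2$. By Azuma's inequality, except with probability $Te^{-L^4/8}$, any $L^4$ consecutive rounds include at most $3L^4/4$ unlucky ones.

Consider a completed calm round that is not unlucky, and let $t$ be the first slot of its probe. By (3) and $2K/\sqrt n\le\alpha$,

$$Y_1\le\Pi_t+2\alpha,\qquad Y_3\ge\Pi'_t-2K/\sqrt n-2\alpha\ge\Pi_t+qh-4\alpha.$$

The probe is therefore recorded.

Call a completed stage *rough* if more than $L^4/8$ of its rounds are not calm. Every other completed stage records weight at least $nL^4/8$. Rough stages are rare:

- If $u=w$, apply Theorem 4.1(a) and (b) to the first call of the stage's last probe. They show that $s$ increases by at most $Cw$ before that call. At most $C+1$ rounds are not calm, so the stage is not rough.
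- Phases with $u=1/M$ together contain at most $M\ln\bar v$ completed rounds that are not calm.

The whole run thus has $O(M/L^4)$ rough stages.

We next count raises. The last stage of a completed cycle is either rough or records weight at least $NL^4/(8M)$. A phase ends at weight $L^2N$, so the second case occurs at most $8M/L^2$ times per phase. Over $O(L)$ phases there are $O(M/L)<M$ completed cycles, and so at most $m$ raises are requested. Since also $\hat g>0$, the mechanism never freezes.

It remains to bound the duration. Write $\bar J=J_{\bar n}$. A completed stage of size $n$ lasts $3nJ_nL^4$ slots. Within a phase, the completed stages that are not rough therefore take at most $24\bar JL^2N$ slots. The rough ones take $O(M\bar n\bar J)$.

An interrupted stage is either the first of its cycle or at most four times as long as the completed stage before it. There are $O(1/w)$ interrupted stages, and a first stage takes $\tilde O(w^{-2})$ slots. The phase therefore lasts

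$$\tilde O\big((N+M\bar n)\bar J+w^{-3}\big).$$

If $\bar n=n_0$, then $\bar J=\tilde O(1)$ and $M\bar n=\tilde O(Mw^{-2})$. Otherwise $M\bar n\le2N$ and $\bar J=\tilde O(1+uw^{-2}M^{-1/2})$. Since $N=\tilde O(w^{-4})$, both cases give the claim. □

We now combine the three properties and restore the floor.

**Theorem 4.4.** *There is an $m$-raise mechanism with regret $\tilde O(\mathcal R)$ for every $F\in\mathcal F_K$ and every nonincreasing $d$.*

*Proof.* First ignore the floor, and work on the events above. There are $\tilde O(T^{1/4}+M)$ cycles, each with $O(L^5)$ calls. By Theorem 4.1(c), the loss is $\tilde O(\sqrt T)$ plus $O(w^2)$ per slot.

Put $\delta^2=\mathcal R/T$. Phases with $w\le\delta$ contribute $O(\mathcal R)$ in total. By Theorem 4.3, each of the $O(L)$ other phases contributes

$$\tilde O\big(\delta^{-2}+M+\min\{\delta^{-3}M^{-1/2},\ \delta^{-4}M^{-3/2}\}\big).$$

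The first two terms are at most $\sqrt T$. By the definition of $\mathcal R$, one of the following holds:

- $\delta^2\ge T^{-2/5}M^{-1/5}$, and then $\delta^{-3}M^{-1/2}\le T^{3/5}M^{-1/5}\le\mathcal R$.
- $\delta^2\ge T^{-1/3}M^{-1/2}$, and then $\delta^{-4}M^{-3/2}\le T^{2/3}M^{-1/2}\le\mathcal R$.

Hence, with probability $1-O(1/T)$, the loss is at most some $\Lambda=\tilde O(\mathcal R)$ that depends only on $T,m,K,\bar v$.

To restore the floor, put $\Lambda'=\Lambda+2\bar v\sqrt{LT}$. Run Algorithm 1, but switch permanently to price $1$ as soon as either

- it requests a price of at most $1$, or
- for some $k$, the revenue of the latest $k$ slots is below $k-\Lambda'$.

The switch is not a raise, and until it happens the responses agree with those of the run without a floor. By Azuma's inequality, with probability $1-O(1/T)$ that run earns at least $\sum_{t\in I}d(t)\rho(z^*)-\Lambda'$ on every interval $I$.

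Let $t_0$ be the first slot with $d(t)\rho(z^*)\le1$, or $T+1$ if there is none. The first rule cannot fire before $t_0$, because $p_t\ge d(t)e^{z^*}>1$ there. The second cannot fire on an interval that ends before $t_0$.

The shortfall from OPT before $t_0$ is therefore at most $\Lambda'$. From $t_0$ on, price $1$ is optimal, and the second rule limits the shortfall to $\Lambda'+1$. The failure events add $O(1)$ to the regret. □

If $d$ is known to be constant, take $M=1$ and set every $J_n=1$. Every round is then calm and none is unlucky, so each phase lasts $\tilde O(w^{-4})$ slots. The same proof gives a descending mechanism with regret $\tilde O(\sqrt T)$. On $\mathcal F_K$, therefore, the rate $\tilde O(\sqrt T)$ survives either unknown discounting or a ban on raises, but not both.

## 5 Related Works

Kleinberg and Leighton [2003] established the $\tilde\Theta(\sqrt T)$ regret of stationary posted pricing with a smooth, nondegenerate peak. The discounting model and its confounding problem come from Mao et al. [2018]. Their analysis allows buyer-specific discounts, uses a price grid, and gives no impossibility result.

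The closest work on monotone prices assumes stationary demand. Chen [2021] and Jia et al. [2021] obtained $\tilde\Theta(T^{3/4})$ for Lipschitz unimodal revenue, and the latter also considered a penalty for raises. Jia et al. [2022] treated parametric families. Salem et al. [2021] obtained $\tilde O(\sqrt T)$ for smooth concave revenue under the Polyak–Łojasiewicz condition. Approaching the optimum from one side by cautious gradient steps, as our phases do, is an idea from that work.

Pricing under changing demand was studied by Keskin and Zeevi [2017], Paes Leme et al. [2021], Jiang and Zhao [2026], and Feng and Rezaeimoghadam [2026]. These works bound the variation of demand or values and let prices move freely. Our lower bound has a different source, since unrestricted pricing attains $\tilde O(\sqrt T)$ on our instances.

Several of our tools are classical. Tracking a response probability goes back to Robbins and Monro [1951]. Randomizing when a one-way intervention starts is the principle of stepped wedge trials [Hussey and Hughes, 2007]. Cancelling an unknown baseline with a centered coin appears in Greenewald et al. [2017]. The block length in Theorem 3.4 reflects the cube-root rate of monotone estimation [Prakasa Rao, 1969]. The sine-squared density is familiar from Bayesian information bounds, and Lemma 3.1 is an elementary Hellinger process bound [Jacod and Shiryaev, 2003].

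## 6 Conclusion

We have determined, up to logarithmic factors, the trade-off between regret and price raises for smooth valuations under a common unknown discount that is fixed in advance. Descending mechanisms can handle random valuations, but their optimal regret exponent is $3/5$. Reaching $1/2$ takes about $T^{1/3}$ raises, although the optimal price never rises. We have not optimized the logarithmic factors, and the corresponding trade-off for buyer-specific discounts remains open.
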